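# On the Reversal of the Approximation–Robustness Tradeoff in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian inputs, a quadratic teacher and unlimited data, Dohmatob and Bietti found that the normalized test error and the normalized Dirichlet energy of a two-layer network add up to one in several learning regimes. We determine, up to constants, what becomes of this tradeoff for ReLU networks with biases. Let $\rho$ be the ratio of width to dimension, and let the teacher's spectrum be spread out. For large $\rho$, every fully-trained two-layer network has test error of order $\rho^{-4}$, and its energy *exceeds* the teacher's by order $\rho^{-2}$. Accuracy and robustness therefore improve together. The main ingredient is a lower bound which covers arbitrary weights, random features, tangent and lazy models, and any number $L$ of hidden layers. The best possible test error is $(\Theta(1)/\rho)^{4L}$, uniformly in the dimension. We also show that counting linear regions cannot give such a bound.

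## 1 Introduction

A predictor can be accurate on typical inputs and still react strongly to small perturbations of them. To find out how much of this sensitivity is caused by the architecture, it helps to remove sampling error and label noise from the problem.

Dohmatob and Bietti (2022) did this in the model of Ghorbani et al. (2019). Inputs are Gaussian in $\mathbb R^d$, the teacher is a quadratic form, and the student is a two-layer network of width $m=\rho d$. They measure sensitivity by the Dirichlet energy $\varepsilon_{\rm rob}$, normalized to equal one for the teacher. They compare it with the test error $\varepsilon_{\rm test}$, normalized to equal one for the zero predictor, and obtain the asymptotic relation
$$\varepsilon_{\rm rob}=1-\varepsilon_{\rm test}.\tag{1}$$
It holds for fully-trained networks with quadratic activation, for random features (RF) as $\rho\to\infty$, and for the quadratic neural tangent (NT) model with an isotropic teacher. According to (1), a student is never more sensitive than its teacher, and each gain in accuracy costs robustness.

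Their fully-trained and tangent students have the same activation as the teacher, and become exact at $\rho=1$. In this paper we ask how far these conclusions extend to the ReLU. This requires knowing the best test error of a ReLU network with biases at a given $\rho>1$. To our knowledge, its order of magnitude was open.

**Main contributions.** Our results hold at finite $m$ and $d$, with constants independent of both. For teachers whose spectrum is spread out (Condition 1), we prove the following.

*The tradeoff reverses* (Section 4). For large $\rho$, every risk minimizer among two-layer ReLU networks with unit output weights, biases and an affine term satisfies
$$\varepsilon_{\rm test}\asymp\rho^{-4},\qquad \varepsilon_{\rm rob}-1\asymp\rho^{-2}\asymp\sqrt{\varepsilon_{\rm test}}.$$

*No learning regime has a smaller order of error* (Section 5). With $L$ hidden layers, the squared errors in value and in gradient are at least $(c/(1+\rho))^{4L}$ and $(c/(1+\rho))^{2L}$. This includes NT models, which have about $d$ times as many parameters as neurons. An explicit network attains both rates. In particular, the width needed to reach a small error $\varepsilon$ is $\Theta(d\,\varepsilon^{-1/(4L)})$.

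The lower bound tests the residual against a function built from the Dikin ellipsoids of the network's linear regions. The upper bound on the energy of minimizers comes from a dimension-free reverse Poincaré inequality for networks with positive output weights.

## 2 Related work

Bubeck, Li and Nagaraj (2021), Bubeck and Sellke (2021) and Shmalo (2026) bound from below the Lipschitz constant of networks that fit noisy labels. Hassani and Javanmard (2022) and Bombari et al. (2023) study the robustness of linearized models trained on finite samples. Bahmani (2024) proves a tradeoff for arbitrary predictors. In our setting there is neither noise nor sampling, and the excess sensitivity comes from finite width alone.

Yarotsky (2017) and Safran and Shamir (2017) prove lower bounds for approximating curved functions by ReLU networks. The latter is the closest predecessor of our Theorem 3. For a $\lambda$-strongly convex target on the unit cube, it gives a mean squared error of at least $c\lambda^2(2m)^{-4l}$ at depth $l$. These proofs restrict the network to lines. In our setting, that yields a normalized error of order $d^{-1}m^{-4L}$, which vanishes as $d\to\infty$ at fixed $\rho$. For fixed $L$ and $m\ge d$, our bound is larger by a factor of order $d^{4L+1}$, and it is sharp.

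Counting regions in the full space gives lower bounds in the uniform norm; see, for example, Lai et al. (2026). It also gives the inverse-square law of Thao and Vetterli (1996) for oversampled quantizers, and our bound on the *gradient* error of a two-layer network is of that type. Appendix A shows that counting cannot give our bound on the *test* error. Gorodzha et al. (2026) use a dual certificate for the $L^1$ approximation of a quadratic by affine functions on a simplex. Our certificate is an $L^2$ one and applies to general polyhedra.

Several of our tools are borrowed. The ellipsoids are due to Dikin (1967), and the Frobenius-norm estimates on their variation follow the strong self-concordance of Laddha et al. (2020). Integrating by parts twice against the inverse Hessian of a potential on a polytope is familiar from toric geometry (Donaldson, 2002). Our construction combines Yarotsky's folding of the square function with a quantization estimate in the style of Pierce (1970). The nonnegativity of inner products in Lemma 6 is a case of Hu's (1997) covariance inequality for convex functions. For signed output weights, Hong et al. (2021) show that Bernstein-type inequalities fail.

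## 3 Preliminaries

### 3.1 Notations

Write $t_+=\max(t,0)$. Let $\gamma=N(0,I_d)$, and let $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|_\gamma$ be the inner product and norm of $L^2(\gamma)$. Unless stated otherwise, expectations are over $x\sim\gamma$. The letter $G$ denotes a standard normal variable and $\varphi$ its density. The $k$th largest eigenvalue of a symmetric matrix $H$ is $\lambda_k(H)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Hermite expansion.** Let $\mathrm{He}_k$ be the monic Hermite polynomials, and let $P_k$ be the orthogonal projection onto the Hermite space of degree $k$ in $L^2(\gamma)$. The Dirichlet energy of a function in the Gaussian Sobolev space is
$$\mathfrak S(f)^2:=\mathbb E\|\nabla f\|^2=\sum_{k\ge1}k\|P_kf\|_\gamma^2.\tag{2}$$

### 3.2 Ground truth / teacher model

The teacher is $f_\star(x)=x^\top Bx-\operatorname{tr}B$, where $B\ne0$ is positive semidefinite. It satisfies $P_2f_\star=f_\star$, $\|f_\star\|_\gamma^2=2\|B\|_F^2$ and $\mathfrak S(f_\star)^2=4\|B\|_F^2$.

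**Condition 1.** For some $\kappa\ge1$, we have $d\|B\|_{op}^2\le\kappa\|B\|_F^2$.

The isotropic teacher has $\kappa=1$. The condition also follows from the spectral assumption in the RF analysis of Dohmatob and Bietti, when the weight covariance is given its optimal value $B/\operatorname{tr}B$.

### 3.3 Finite-width ReLU networks

We consider networks with $L\ge1$ hidden layers of at most $m$ neurons each, and set $\rho:=m/d$. A neuron outputs $s_+$, where its pre-activation $s$ is an affine function of the input and of the outputs of earlier layers. The weights are unrestricted.

An *$\ell$-cell* is a level set of the vector of indicators $1\{s>0\}$ of the neurons in the first $\ell$ layers. The only $0$-cell is $\mathbb R^d$. We use two classes of functions.

- $\mathcal N_{L,m}$ consists of the ordinary feedforward networks, with an affine output and no skip connections.
- $\mathcal G_{L,m}$ consists of all functions that are affine on each $L$-cell of some network. The affine pieces can be chosen independently of one another.

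The class $\mathcal G_{L,m}$ contains $\mathcal N_{L,m}$, and hence all RF models. It also contains the NT and lazy models, which for $L=1$ have the form $\sum_j1\{w_j^\top x>\beta_j\}(\alpha_j^\top x+\theta_j)$ plus an affine term. For $f\in\mathcal G_{L,m}$, the symbol $\nabla f$ means the almost-everywhere gradient. The continuous members of the class are Lipschitz.

### 3.4 Metrics for test error and robustness

We use the two normalized metrics of Dohmatob and Bietti, together with the normalized gradient error:
$$\varepsilon_{\rm test}(f)=\frac{\|f-f_\star\|_\gamma^2}{\|f_\star\|_\gamma^2},\qquad
\varepsilon_{\rm rob}(f)=\frac{\mathfrak S(f)^2}{\mathfrak S(f_\star)^2},\qquad
\varepsilon_{\rm grad}(f)=\frac{\mathbb E\|\nabla f-\nabla f_\star\|^2}{\mathfrak S(f_\star)^2}.$$
A larger $\varepsilon_{\rm rob}$ means a less robust model. The three quantities are related as follows.

**Lemma 1.** *Let $f$ belong to the Gaussian Sobolev space. Put $a=\langle f,f_\star\rangle_\gamma/\|f_\star\|_\gamma^2$ and $g=f-af_\star$. Then*
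$$\varepsilon_{\rm test}(f)=(1-a)^2+\frac{\|g\|_\gamma^2}{\|f_\star\|_\gamma^2},\qquad
\varepsilon_{\rm rob}(f)-a^2=\varepsilon_{\rm grad}(f)-(1-a)^2=\frac{\mathfrak S(g)^2}{\mathfrak S(f_\star)^2}.$$
*If $\langle f-f_\star,f\rangle_\gamma=0$, as happens whenever the output layer is fitted by least squares, then*
$$\varepsilon_{\rm rob}(f)=1+\varepsilon_{\rm grad}(f)-2\varepsilon_{\rm test}(f).\tag{3}$$

When the student is a centered quadratic form, $\varepsilon_{\rm grad}=\varepsilon_{\rm test}$ and (3) reduces to (1).

## 4 Results for fully-trained networks

As in the fully-trained regime of Dohmatob and Bietti, we fix the output weights to one. Let $\mathcal P_m\subset\mathcal G_{1,m}$ be the class of functions
$$f(x)=\sum_{j=1}^m(w_j^\top x-\beta_j)_++v^\top x+v_0.\tag{4}$$
Besides the activation, this differs from their model by the biases and the linear term. By homogeneity, arbitrary nonnegative output weights give the same class. By *fully trained* we mean a global minimizer of the population risk.

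**Theorem 1.** *For each $\kappa\ge1$ there are $\rho_0,c_\kappa,C_\kappa>0$ such that the following holds for every $d$, every $B$ satisfying Condition 1, and every $m\ge\rho_0d$. The test error attains its minimum on $\mathcal P_m$, and every minimizer $f$ satisfies*
$$c_\kappa\rho^{-4}\le\varepsilon_{\rm test}(f)\le C_\kappa\rho^{-4},\qquad
c_\kappa\rho^{-2}\le\varepsilon_{\rm rob}(f)-1\le C_\kappa\rho^{-2}.$$

**Tradeoff between approximation and robustness.** Relation (1) is replaced by
$$\varepsilon_{\rm rob}=1+\Theta\big(\sqrt{\varepsilon_{\rm test}}\big).$$
Both the sign and the exponent have changed. The student is less robust than the teacher, and multiplying its width by a large enough constant strictly improves both metrics.

The upper bound on the energy is not a consequence of small test error alone, since a steep kink far from the origin can add much energy and almost no error. It does follow from stationarity. Call a network (4) *fitted* if $f-f_\star$ is orthogonal in $L^2(\gamma)$ to all affine functions and to each of its neurons. Every local minimizer or critical point of the risk is fitted, as one sees by varying $(v,v_0)$ and rescaling $(w_j,\beta_j)$.

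**Theorem 2.** *Under Condition 1, every fitted $f\in\mathcal P_m$ satisfies*
$$\varepsilon_{\rm grad}(f)\le C\Big(\sqrt{\varepsilon_{\rm test}(f)}+\varepsilon_{\rm test}(f)\log(1+\kappa\rho)\Big).$$

The other three inequalities in Theorem 1 come from the next section.

## 5 Results for arbitrary learning regimes and depths

### 5.1 Lower bounds

Our main lower bound holds for any strongly convex target.

**Theorem 3.** *Let $F\in C^2(\mathbb R^d)$ satisfy $\nabla^2F\succeq\lambda I_d$ with $\lambda\ge0$. For all $d,m,L\ge1$ and all $f\in\mathcal G_{L,m}$,*
$$\|F-f\|_\gamma^2\ge\frac{\lambda^2d}{(800(1+\rho))^{4L}},\qquad
\mathbb E\|\nabla F-\nabla f\|^2\ge\frac{\lambda^2d}{(800(1+\rho))^{2L}}.$$

The proof pairs $\nabla^2(F-f)$ with the matrix field
$$A(x)=\Big(I_d+h^2\sum_j\frac{\nabla s_j\nabla s_j^\top}{s_j^2}\Big)^{-1},$$
where the $s_j$ are the pre-activations. At the boundary of a cell, $A$ degenerates in the normal direction, so the kinks and jumps of $f$ contribute nothing when we integrate by parts. For $h$ of order $\rho^{-L}$, the trace of $A$ is still of order $d$, while its second Gaussian divergence has norm $O(\sqrt d/h^2)$.

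**Corollary 1.** *For every $B$, every $k\le d$ and every $f\in\mathcal G_{L,m}$,*
$$\varepsilon_{\rm test}(f)\ge\frac{k\lambda_k(B)^2}{\|B\|_F^2}\big(800(1+m/k)\big)^{-4L},\qquad
\varepsilon_{\rm grad}(f)\ge\frac{k\lambda_k(B)^2}{\|B\|_F^2}\big(800(1+m/k)\big)^{-2L}.$$
*Under Condition 1, it follows that $\varepsilon_{\rm test}(f)\ge\eta_-^2$ and $\varepsilon_{\rm grad}(f)\ge\eta_-$, where*
$$\eta_-:=\big(3200\,\kappa^{3/2}(1+\rho)\big)^{-2L}.$$

Thus the exact recovery at $\rho=1$ has no counterpart for the ReLU, even asymptotically in $d$, at any finite aspect ratio and depth. Moreover, by (3), any ReLU network with a least-squares output layer and $\varepsilon_{\rm test}\le\eta_-/4$ has $\varepsilon_{\rm rob}\ge1+\eta_-/2$. This needs no assumption on the signs of the weights.

### 5.2 A matching construction

**Theorem 4.** *For every $B$, every $L$ and every $\rho\ge96$, there is $f\in\mathcal N_{L,m}$ with*
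$$\varepsilon_{\rm test}(f)\le(96/\rho)^{4L},\qquad\varepsilon_{\rm grad}(f)\le(96/\rho)^{2L}.$$
*If $L=1$, this function also belongs to $\mathcal P_m$.*

The network treats the eigendirections of $B$ separately. By Corollary 1, under Condition 1, sharing neurons between directions can save at most a constant factor in width.

### 5.3 The attainable pairs of test error and robustness

For $\eta\ge0$, define
$$\mathcal R(\eta)=\big\{(\varepsilon,r):\ \varepsilon\ge(1-a)^2+\eta^2a^2\text{ and }r\ge(1+\eta)a^2\text{ for some }a\in\mathbb R\big\}.$$

**Corollary 2.** *Assume Condition 1.*

*(A) Every continuous $f\in\mathcal G_{L,m}$ has $(\varepsilon_{\rm test}(f),\varepsilon_{\rm rob}(f))\in\mathcal R(\eta_-)$.*

*(B) Let $\rho\ge192$ and $\eta_+=(192/\rho)^{2L}$. For each $(\varepsilon,r)\in\mathcal R(\eta_+)$, some $f\in\mathcal N_{L,m}$ has $\varepsilon_{\rm test}(f)\le\varepsilon$ and $\varepsilon_{\rm rob}(f)\le r$.*

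**Tradeoff between approximation and robustness.** The corollary describes everything that any training or regularization method could achieve, up to a constant factor in the width. For $\eta=0$, the Pareto frontier is $\sqrt{\varepsilon_{\rm test}}+\sqrt{\varepsilon_{\rm rob}}=1$, which is traced by multiples of the teacher. Finite width costs order $\eta$ in energy and order $\eta^2$ in error.

Taking $a=(1+\eta_+)^{-1/2}$ gives $\varepsilon_{\rm rob}\le1$ with $\varepsilon_{\rm test}\le2\eta_+^2$. The excess energy in Theorem 1 can therefore be avoided at the price of a constant factor in the error, although risk minimization does not avoid it.

## 6 Concluding remarks

The identity (1) depends on the residual having Hermite degree two. For the best ReLU networks, the average degree of the residual is instead of order $\rho^{2}$ at one hidden layer, and this reverses the tradeoff.

Our constants, including $\rho_0$, are large and have not been optimized. We have not shown that gradient descent reaches the minimizers of Theorem 1. For exact minimizers with signed output weights or several hidden layers, we prove only the lower bound on the energy.

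# Appendix

## A Why not count linear regions?

A two-layer network of width $d$ can have $2^d$ cells. The next example has far fewer convex pieces, and yet its test error tends to zero. So Theorem 3 does not follow from the number of cells. The example also shows that a convex function can be accurate and have diverging energy. It adapts the random polytopes of Nazarov (2003) and De et al. (2024).

**Proposition 1.** *Let $B=I_d$ and $N=\lceil\exp(d^{2/3})\rceil$. For large $d$, some maximum $f$ of $N$ affine functions has $\varepsilon_{\rm test}(f)\le Cd^{-1/3}$ and $\varepsilon_{\rm rob}(f)\ge cd^{1/3}$.*

*Proof.* The maximum of $N$ independent standard normal variables has mean $\mu\asymp\sqrt{\log N}$ and variance at most $C/\log N$ (Chatterjee, 2014). Draw $g_1,\dots,g_N$ independently from $\gamma$. Put $M(x)=\max_jg_j^\top x$ and $f=2\sqrt d\,M/\mu-2d$. Then
$$f-f_\star=2\sqrt d\,\big(M/\mu-\|x\|\big)-\big(\|x\|-\sqrt d\big)^2.$$
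Averaged over $x$ and the $g_j$, the square of the first term is at most $Cd^2/\log^2N\le Cd^{2/3}$. The square of the second has mean $O(1)$. By Markov's inequality, $\varepsilon_{\rm test}(f)\le Cd^{-1/3}$ with probability at least $1/2$.

With probability at least $1-Ne^{-d/16}$, all the $g_j$ satisfy $\|g_j\|^2\ge d/2$. In that case $\varepsilon_{\rm rob}(f)\ge d/(2\mu^2)$. For large $d$ the two events intersect. ∎

## B Technical proofs

### B.1 Proof of Lemma 1

By (2) and $P_2f_\star=f_\star$, we have $\mathbb E[\nabla g^\top\nabla f_\star]=2\langle g,f_\star\rangle_\gamma=0$. The first identities follow by Pythagoras' theorem. They give $\varepsilon_{\rm rob}-\varepsilon_{\rm grad}=2a-1$.

If $\langle f-f_\star,f\rangle_\gamma=0$, then $\|f-f_\star\|_\gamma^2=\langle f_\star-f,f_\star\rangle_\gamma$. Hence $\varepsilon_{\rm test}=1-a$, which gives (3). ∎

### B.2 Geometry of the cells

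Fix a network. We use two elementary facts.

**(F1)** On an $\ell$-cell, the pre-activations of the first $\ell+1$ layers agree with the affine functions obtained by freezing the activation pattern. The cell is exactly the set where the frozen pre-activations of the first $\ell$ layers have the prescribed signs ($>0$ or $\le0$). This follows by induction on $\ell$. In particular, cells are convex.

**(F2)** At most $(e(1+m/k))^{k\ell}$ of the $\ell$-cells meet a given $k$-dimensional affine subspace in positive $k$-dimensional measure. Indeed, by (F1), each new layer cuts each cell by at most $m$ hyperplanes. Within the subspace, this produces at most $\sum_{i\le k}\binom mi\le\binom{m+k}k\le(e(1+m/k))^k$ pieces of positive measure.

Call an $(L-1)$-cell of positive measure a *coarse cell*, and let $\Omega=\Omega(x)$ be the coarse cell containing $x$. Let $\mu_\Omega$ and $\Sigma_\Omega\succ0$ be the mean and covariance of $\gamma$ conditioned on $\Omega$. Put
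$$k=\lceil d/2\rceil,\qquad\tau_\Omega=\lambda_k(\Sigma_\Omega^{-1})^{1/2}.$$

**Lemma 2 (Coarse cells are thick in half of the directions).** $\mathbb E\,\tau_\Omega\le7\,(6(1+\rho))^{L-1}$.

*Proof.* Write $H=\Sigma_\Omega^{-1}$ and $N_k=(e(1+m/k))^{k(L-1)}$. For a set $I$ of $k$ coordinates, put
$$Q_I(x)=\big(H(x-\mu_\Omega)\big)_I^\top\,(H_{II})^{-1}\,\big(H(x-\mu_\Omega)\big)_I.$$
Conditionally on $\Omega$, the vector $H(x-\mu_\Omega)$ is centered with covariance $H$. So $\mathbb E[Q_I\mid\Omega]=k$, and Jensen's inequality gives $\mathbb E[e^{-Q_I/2}\mid\Omega]\ge e^{-k/2}$.

For a fixed cell and fixed $x_{I^c}$, the function $Q_I$ has the form $(x_I-\xi)^\top H_{II}(x_I-\xi)$. Therefore
$$\int_{\mathbb R^k}\det(H_{II})^{1/2}e^{-Q_I/2}\,dx_I=(2\pi)^{k/2}.$$
The density of $x_I$ is at most $(2\pi)^{-k/2}$. Thus each cell contributes at most $1$ to $\mathbb E[\det(H_{II})^{1/2}e^{-Q_I/2}\mid x_{I^c}]$, and by (F2) at most $N_k$ cells contribute. Combining the two estimates,
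$$\mathbb E\det(H_{II})^{1/2}\le e^{k/2}N_k.$$

The sum of the $k\times k$ principal minors of $H$ is the $k$th elementary symmetric function of its eigenvalues, which is at least $\lambda_k(H)^k$. Taking square roots gives $\tau_\Omega^k\le\sum_I\det(H_{II})^{1/2}$. Hence
$$\mathbb E\tau_\Omega\le(\mathbb E\tau_\Omega^k)^{1/k}\le\big(2^de^{k/2}N_k\big)^{1/k}\le4\sqrt e\,\big(e(1+2\rho)\big)^{L-1},$$
which implies the claim. ∎

### B.3 The test matrix

On a coarse cell $\Omega$, all pre-activations are affine. List those that are not constant on $\Omega$ as $s_j(x)=u_j^\top x-b_j$. There are at most $Lm$ of them. On $\Omega$, define
$$h=(88(1+\rho))^{-L},\qquad a_j(x)=\frac{h\,u_j}{s_j(x)},\qquad A(x)=\Big(I_d+\sum_ja_ja_j^\top\Big)^{-1}.$$

Let $\mathcal U$ be the union of the interiors of the $L$-cells. It is open and has full measure. By (F1), each of these interiors is defined by prescribing a strict sign for every listed $s_j$. So $A$ is smooth on $\mathcal U$, and $0\prec A\preceq I_d$.

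**Lemma 3 (Trace).** $\mathbb E\operatorname{tr}A\ge d/4$.

*Proof.* Fix $\Omega$. Let the columns of $U$ be orthonormal eigenvectors of $\Sigma_\Omega^{-1}$ for its $d'=d-k+1\ge d/2$ smallest eigenvalues. Then $\Sigma_\Omega\succeq\tau_\Omega^{-2}UU^\top$.

Put $y_j=U^\top a_j$ and $Y=U^\top A^{-1}U=I_{d'}+\sum_jy_jy_j^\top$. The Schur complement formula gives $U^\top AU\succeq Y^{-1}$. Since also $Y\succeq I_{d'}+y_jy_j^\top$ for each $j$,
$$\operatorname{tr}A\ge\operatorname{tr}Y^{-1}=d'-\sum_jy_j^\top Y^{-1}y_j\ge\frac d2-\sum_j\frac{\|y_j\|^2}{1+\|y_j\|^2}.$$

The $j$th term of the last sum equals $\theta_j^2/(s_j^2+\theta_j^2)$, where $\theta_j=h\|U^\top u_j\|$. We may assume $\theta_j>0$. Since $\Omega$ is convex, the conditional law of $s_j$ is log-concave. Its standard deviation is at least $\theta_j/(h\tau_\Omega)$.

A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). As $\int_{\mathbb R}\theta^2/(s^2+\theta^2)\,ds=\pi\theta$, the conditional mean of the $j$th term is at most $\pi h\tau_\Omega$. By Lemma 2,
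$$\mathbb E\operatorname{tr}A\ge\frac d2-\pi hLm\,\mathbb E\tau_\Omega\ge\frac d2-\frac{7\pi L\,6^{L-1}}{88^L}\,d\ge\frac d4.\qquad∎$$

We measure derivatives in the geometry defined by $A$. Fix $x\in\mathcal U$ and an orthonormal basis $(e_p)$. Let $S=A(x)^{1/2}$, and let $D_p$ be the derivative in the *constant* direction $Se_p$. For a smooth symmetric matrix field $M$, define at the point $x$
$$|M|_1^2=\sum_p\|S^{-1}(D_pM)S^{-1}\|_F^2,\qquad|M|_2^2=\sum_{p,q}\|S^{-1}(D_pD_qM)S^{-1}\|_F^2.$$
These quantities do not depend on the basis.

**Lemma 4 (Derivatives).** *On $\mathcal U$, we have $|A|_1\le2\sqrt d/h$ and $|A|_2\le14\sqrt d/h^2$.*

*Proof.* Put $c_j=Sa_j(x)$, with coordinates $c_{jp}$, and let $Z_p=\sum_jc_{jp}\,c_jc_j^\top$. For any vector $v$ we have $\partial_va_j=-(v^\top a_j)a_j/h$. Hence, at $x$,
$$S\,D_p(A^{-1})\,S=-\frac2hZ_p,\qquad S\,D_pD_q(A^{-1})\,S=\frac6{h^2}\sum_jc_{jp}c_{jq}\,c_jc_j^\top.$$
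Differentiating the matrix inverse gives
$$S^{-1}(D_pA)S^{-1}=\frac2hZ_p,\qquad
S^{-1}(D_pD_qA)S^{-1}=\frac4{h^2}(Z_pZ_q+Z_qZ_p)-\frac6{h^2}\sum_jc_{jp}c_{jq}\,c_jc_j^\top.\tag{5}$$

Let $V$ be the matrix with rows $c_j^\top$, and let $\Theta=VV^\top$. Since $V^\top V=I_d-A$, we have $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta\le d$. Thus $|\Theta_{jl}|\le1$ and $\sum_{j,l}\Theta_{jl}^2\le d$. It follows that
$$\sum_p\|Z_p\|_F^2=\sum_{j,l}\Theta_{jl}^3\le d,\qquad
\sum_{p,q}\Big\|\sum_jc_{jp}c_{jq}\,c_jc_j^\top\Big\|_F^2=\sum_{j,l}\Theta_{jl}^4\le d.$$

The entrywise square $\Theta\circ\Theta$ is symmetric, with nonnegative entries and row sums $(\Theta^2)_{jj}\le1$. So its operator norm is at most $1$, and
$$0\preceq\sum_pZ_p^2=V^\top(\Theta\circ\Theta)V\preceq I_d.$$
Consequently $\sum_{p,q}\|Z_pZ_q\|_F^2=\operatorname{tr}\big[(\sum_pZ_p^2)^2\big]\le d$. The triangle inequality in (5) finishes the proof. ∎

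Let $\delta_i=x_i-\partial_i$ be the adjoint of $\partial_i$ in $L^2(\gamma)$. Put $(\delta M)_i=\sum_j\delta_jM_{ij}$ and $\delta^2M=\sum_{i,j}\delta_i\delta_jM_{ij}$.

**Lemma 5 (Divergences).** *If $M$ is a smooth symmetric matrix field with compact support in $\mathcal U$, then*
$$\mathbb E\|\delta M\|^2\le\mathbb E\big[\|M\|_F^2+|M|_1^2\big],\qquad
\mathbb E(\delta^2M)^2\le\mathbb E\big[2\|M\|_F^2+4|M|_1^2+|M|_2^2\big].$$

*Proof.* Adjointness and the relation $\partial_i\delta_j-\delta_j\partial_i=1\{i=j\}$ give the standard identities
$$\mathbb E\|\delta M\|^2=\mathbb E[\|M\|_F^2+J_1],\qquad\mathbb E(\delta^2M)^2=\mathbb E[2\|M\|_F^2+4J_1+J_2],$$
where
$$J_1=\sum_{i,j,l}\partial_jM_{il}\,\partial_lM_{ij},\qquad J_2=\sum_{i,j,k,l}\partial_i\partial_jM_{kl}\,\partial_k\partial_lM_{ij}.$$
Both contractions are invariant under rotations. At a given point we may therefore assume $S=\operatorname{diag}(r_i)$ with $0<r_i\le1$. Set
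$$T_{jil}=\frac{r_j\,\partial_jM_{il}}{r_ir_l},\qquad T_{ijkl}=\frac{r_ir_j\,\partial_i\partial_jM_{kl}}{r_kr_l}.$$
The sums of squares of these two tensors are $|M|_1^2$ and $|M|_2^2$. By Cauchy–Schwarz,
$$J_1=\sum r_i^2\,T_{jil}T_{lij}\le|M|_1^2,\qquad J_2=\sum T_{ijkl}T_{klij}\le|M|_2^2.\qquad∎$$

### B.4 Networks with positive output weights

In this subsection the $u_j$ are unit vectors and $b_j\ge0$. Let $\psi_j$ be the function $(u_j^\top x-b_j)_+$ with its Hermite components of degrees $0$ and $1$ removed. Put $\omega_{ij}=u_i^\top u_j$. The density of two standard normal variables with correlation $\omega\in(-1,1)$ is
$$p_\omega(b,b')=\frac1{2\pi\sqrt{1-\omega^2}}\exp\Big(-\frac{(b+b')^2}{4(1+\omega)}-\frac{(b-b')^2}{4(1-\omega)}\Big).\tag{6}$$

**Lemma 6.** *For $0\le t<1$,*
$$\sum_{k\ge2}k(k-1)t^{k-2}\langle P_k\psi_i,P_k\psi_j\rangle_\gamma=\omega_{ij}^2\,p_{t\omega_{ij}}(b_i,b_j).\tag{7}$$
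*Moreover,*
$$\langle\psi_i,\psi_j\rangle_\gamma\ge0,\qquad\|\psi_j\|_\gamma^2\ge\frac{c\,\varphi(b_j)}{(1+b_j)^3},\qquad\langle f_\star,\psi_j\rangle_\gamma=\varphi(b_j)\,u_j^\top Bu_j.$$

*Proof.* Two integrations by parts give $\mathbb E[(G-b)_+\mathrm{He}_k(G)]=\varphi(b)\mathrm{He}_{k-2}(b)$ for $k\ge2$. Hence
$$\langle P_k\psi_i,P_k\psi_j\rangle_\gamma=\varphi(b_i)\varphi(b_j)\,\mathrm{He}_{k-2}(b_i)\mathrm{He}_{k-2}(b_j)\,\frac{\omega_{ij}^k}{k!}.$$
Now (7) follows from Mehler's formula,
$$p_\omega(b,b')=\varphi(b)\varphi(b')\sum_{n\ge0}\mathrm{He}_n(b)\mathrm{He}_n(b')\frac{\omega^n}{n!}.$$

Multiply (7) by $1-t$ and integrate over $[0,1]$. Termwise integration is allowed, since $\sum_k|\langle P_k\psi_i,P_k\psi_j\rangle_\gamma|<\infty$. We get
$$\langle\psi_i,\psi_j\rangle_\gamma=\omega_{ij}^2\int_0^1(1-t)\,p_{t\omega_{ij}}(b_i,b_j)\,dt\ge0.$$

For $i=j$, keep only the range $1-t\le(1+b_j^2)^{-1}$. On this range $b_j^2/(1+t)\le b_j^2/2+1/2$, so the integrand is at least $c\sqrt{1-t}\,\varphi(b_j)$. This gives the bound on the norm.

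The last identity follows from $\mathbb E[f_\star\mid u_j^\top x]=u_j^\top Bu_j\,\mathrm{He}_2(u_j^\top x)$. ∎

**Lemma 7 (Reverse Poincaré inequality).** *Let $R\ge1$ and $g=\sum_jz_j\psi_j$, with $z_j\ge0$ and $b_j\le R$ for all $j$. Then*
$$\mathfrak S(P_{\ge3}g)\le C\big(R^{-1}\|P_2g\|_\gamma+R\,\|P_{\ge3}g\|_\gamma\big).$$

*Proof.* Put $t_0=1-R^{-2}$. We claim that for $t_0\le t<1$, $|\omega|\le1$ and $|b|,|b'|\le R$,
$$p_{t\omega}(b,b')\le e\sqrt{\frac{1-t_0}{1-t}}\;p_{t_0\omega}(b,b').\tag{8}$$
Replacing $(\omega,b')$ by $(-\omega,-b')$ if necessary, assume $\omega\ge0$. Consider how (6) changes when the correlation goes from $t_0\omega$ to $t\omega$.

- The prefactor is multiplied by at most $\sqrt{(1-t_0\omega)/(1-t\omega)}\le\sqrt{(1-t_0)/(1-t)}$.
- The first term of the exponent increases by at most $R^2(t-t_0)\le1$.
- The second term of the exponent does not increase.

This proves (8).

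Let $n_k=\|P_kg\|_\gamma^2$ and $\mathcal E(t)=\sum_{k\ge2}k(k-1)t^{k-2}n_k$. By (7),
$$\mathcal E(t)=\sum_{i,j}z_iz_j\,\omega_{ij}^2\,p_{t\omega_{ij}}(b_i,b_j).$$
All terms are nonnegative, so we can apply (8) to each of them and integrate:
$$\sum_{k\ge2}k(1-t_0^{k-1})n_k=\int_{t_0}^1\mathcal E(t)\,dt\le2eR^{-2}\mathcal E(t_0).$$
For $k\ge3$, the bound $t_0\le e^{-1/R^2}$ gives $kt_0^{k-1}\le CR^2$ and $k(k-1)t_0^{k-2}\le CR^4$. Therefore
$$\sum_{k\ge3}kn_k\le\sum_{k\ge3}kt_0^{k-1}n_k+2eR^{-2}\mathcal E(t_0)\le CR^{-2}n_2+CR^2\sum_{k\ge3}n_k.$$
The lemma follows from (2). ∎

Now let $f\in\mathcal P_m$ be fitted. Then $P_0f=P_1f=0$. Since $(t-b)_+-(b-t)_+$ is affine, we can reverse the neurons with negative bias. We can also discard the constant neurons. This gives a representation with at most $m$ terms,
$$f=\sum_jz_j\psi_j,\qquad z_j>0,\qquad\langle f-f_\star,\psi_j\rangle_\gamma=0.\tag{9}$$
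For a set $J$ of indices, write $f_J=\sum_{j\in J}z_j\psi_j$.

**Lemma 8 (Neurons with large bias).** *In the representation (9),*
$$z_j\le C\|B\|_{op}(1+b_j)^3,\qquad\|f_J\|_\gamma^2\le C\|B\|_{op}^2\sum_{j\in J}e^{-b_j^2/4},\qquad\|f_J\|_\gamma\le\|f_\star\|_\gamma.$$

*Proof.* By Lemma 6, all inner products between the $\psi_j$ are nonnegative. Hence
$$z_j\|\psi_j\|_\gamma^2\le\langle f,\psi_j\rangle_\gamma=\langle f_\star,\psi_j\rangle_\gamma\le\|B\|_{op}\,\varphi(b_j).$$
The lower bound on $\|\psi_j\|_\gamma^2$ gives the first claim. Similarly,
$$\|f_J\|_\gamma^2\le\langle f_J,f\rangle_\gamma=\langle f_J,f_\star\rangle_\gamma.$$
Cauchy–Schwarz gives the third claim. By the first claim, the right-hand side is also at most $C\|B\|_{op}^2\sum_{j\in J}(1+b_j)^3\varphi(b_j)$, which gives the second. ∎

## C Proofs of main results

### C.1 Proof of Theorem 3: the lower bound

Choose $\chi\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ and equal to $1$ near $0$. On $\mathcal U$, define
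$$\chi_n(x)=\chi\Big(\frac{\log(1+\|x\|^2)}n\Big)\prod_j\chi\Big(\frac{\log|s_j(x)|}n\Big),\qquad M_n=\chi_nA,$$
where the product is over the pre-activations listed in Section B.3. The field $M_n$ has compact support in $\mathcal U$, and $\chi_n\to1$ pointwise on $\mathcal U$.

*Step 1: the cutoff has no cost in the limit.* In the notation of Lemma 4,
$$S\nabla\log|s_j|=c_j/h,\qquad S(\nabla^2\log|s_j|)S=-c_jc_j^\top/h^2,\qquad\|c_j\|\le1.$$
The first two derivatives of $\log(1+\|x\|^2)$ are bounded, and $S\preceq I_d$. So $\|S\nabla\chi_n\|$ and $\|S(\nabla^2\chi_n)S\|_F$ are $O(1/n)$, uniformly on $\mathcal U$. Here and below, the implied constants may depend on $d,m,L$.

By the Leibniz rule,
$$|M_n|_1\le|A|_1+\sqrt d\,\|S\nabla\chi_n\|,$$
$$|M_n|_2\le|A|_2+2\|S\nabla\chi_n\|\,|A|_1+\sqrt d\,\|S(\nabla^2\chi_n)S\|_F.$$
Since $\|M_n\|_F^2\le d$ and $h\le1$, Lemmas 4 and 5 give
$$\mathbb E\|\delta M_n\|^2\le\frac{5d}{h^2}+O(1/n),\qquad\mathbb E(\delta^2M_n)^2\le\frac{214\,d}{h^4}+O(1/n).$$

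*Step 2: duality.* On $\mathcal U$, the function $f$ is locally affine, so $\nabla^2(F-f)\succeq\lambda I_d$ there. The field $M_n$ is positive semidefinite and compactly supported in $\mathcal U$. Integrating by parts produces no boundary terms, and
$$\lambda\,\mathbb E\operatorname{tr}M_n\le\mathbb E\operatorname{tr}\big[\nabla^2(F-f)M_n\big]=\mathbb E\big[\nabla(F-f)^\top\delta M_n\big]=\mathbb E\big[(F-f)\,\delta^2M_n\big].$$
By dominated convergence and Lemma 3, $\mathbb E\operatorname{tr}M_n\to\mathbb E\operatorname{tr}A\ge d/4$. Applying Cauchy–Schwarz and letting $n\to\infty$, we obtain
$$\mathbb E\|\nabla F-\nabla f\|^2\ge\frac{\lambda^2dh^2}{80},\qquad\|F-f\|_\gamma^2\ge\frac{\lambda^2dh^4}{3424}.$$
The theorem follows, since $80\le9^2$, $3424\le9^4$ and $9\cdot88\le800$. ∎

### C.2 Proof of Corollary 1

Rotate so that $B$ is diagonal with decreasing entries, and condition on $x_{k+1},\dots,x_d$. As a function of the first $k$ coordinates, $f$ belongs to $\mathcal G_{L,m}$ in dimension $k$, and $f_\star$ has Hessian at least $2\lambda_k(B)I_k$. Apply Theorem 3, average over the remaining coordinates, and normalize. This gives the first two bounds.

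Under Condition 1, let $k$ be the number of eigenvalues whose square is at least $\|B\|_F^2/(2d)$. The other eigenvalues account for at most half of $\|B\|_F^2$. So $k\|B\|_{op}^2\ge\|B\|_F^2/2$, and $k\ge d/(2\kappa)$. Hence
$$\frac{k\lambda_k(B)^2}{\|B\|_F^2}\ge\frac1{4\kappa},\qquad1+\frac mk\le2\kappa(1+\rho).$$
Substituting these into the first two bounds gives the claim. ∎

### C.3 Proof of Theorem 4: the construction

Let $n=\lfloor\rho/4\rfloor\ge\rho/8$.

*Step 1: one fold.* For $\sigma>0$, define
$$K_\sigma=\Big\{\pm\frac{\sigma i}{n-i}:0\le i<n\Big\},\qquad q_\sigma(t)=\operatorname{dist}(t,K_\sigma),\qquad\ell_\sigma(t)=\max_{\xi\in K_\sigma}(2\xi t-\xi^2).$$
Then $t^2=\ell_\sigma(t)+q_\sigma(t)^2$. Both $q_\sigma$ and $\ell_\sigma$ are piecewise affine. Their kinks lie among the $2n-1$ points of $K_\sigma$ and the $2n-2$ midpoints between consecutive points. We claim that
$$q_\sigma(t)\le\frac\sigma n\Big(1+\frac{|t|}\sigma\Big)^2.\tag{10}$$
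By scaling and symmetry, take $\sigma=1$ and $t\ge0$. Write $t=\theta/(1-\theta)$ with $\theta\in[0,1)$, and round $\theta$ down to a multiple of $1/n$. The image of the rounded value lies in $K_1$. The map $\theta\mapsto\theta/(1-\theta)$ is increasing and convex, with derivative $(1+t)^2$ at $\theta$. This proves (10).

*Step 2: iteration.* Let $\nu_l=2^{L-l+2}$, and let $\|\cdot\|_\nu$ denote the norm of $L^\nu(N(0,1))$. Define
$$Y_0(t)=t,\qquad\sigma_l=\|Y_{l-1}\|_{\nu_{l-1}},\qquad Y_l=q_{\sigma_l}\circ Y_{l-1}\quad(1\le l\le L).$$
Since $\nu_{l-1}=2\nu_l$, inequality (10) and Minkowski's inequality give $\|Y_l\|_{\nu_l}\le4\sigma_l/n$. Using $\|Y_0\|_\nu\le\sqrt\nu$, we get
$$\|Y_L\|_4\le(4/n)^L\,2^{1+L/2}\le(12/n)^L\le(96/\rho)^L.$$
The function $g=\sum_{l=1}^L\ell_{\sigma_l}\circ Y_{l-1}$ satisfies $t^2-g(t)=Y_L(t)^2$. Also $|Y_L'|=1$ almost everywhere.

Each layer needs at most $4n$ neurons to compute $g$. Layer $l$ uses $(Y_{l-1}-\xi)_+$ for the $4n-3$ kink locations $\xi$, which include $0$, together with $(-Y_{l-1})_+$. Two further neurons carry the positive and negative parts of the running sum.

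*Step 3: summing over eigendirections.* In an eigenbasis of $B$, let
$$f(x)=\sum_{i=1}^d\lambda_i(B)\big(g(x_i)-\mathbb Eg(G)\big).$$
Its width is at most $4nd\le m$. The coordinates are independent, so
$$\|f-f_\star\|_\gamma^2=\|B\|_F^2\operatorname{Var}\big(Y_L(G)^2\big),\qquad\mathbb E\|\nabla f-\nabla f_\star\|^2=4\|B\|_F^2\,\|Y_L\|_2^2.$$
Both bounds follow from Step 2.

When $L=1$, the function $g=\ell_{\sigma_1}$ is convex. It is therefore an affine function plus a nonnegative combination of $2n-2$ neurons, and $f\in\mathcal P_m$. ∎

### C.4 Proof of Corollary 2

(A) Let $a$ and $g$ be as in Lemma 1. If $a=0$, the claim is immediate. Otherwise $f/a\in\mathcal G_{L,m}$ and $f/a-f_\star=g/a$. Corollary 1 gives
$$\|g\|_\gamma^2\ge a^2\eta_-^2\|f_\star\|_\gamma^2,\qquad\mathfrak S(g)^2\ge a^2\eta_-\,\mathfrak S(f_\star)^2.$$
Substitute these into Lemma 1.

(B) Let $\eta=(96/\rho)^{2L}$, so that $4\eta\le\eta_+\le1$. Decompose the network of Theorem 4 as $f_0=a_0f_\star+g_0$. Lemma 1 gives
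$$a_0\ge1-\eta\ge\tfrac12,\qquad\|g_0\|_\gamma^2\le\eta^2\|f_\star\|_\gamma^2,\qquad\mathfrak S(g_0)^2\le\eta\,\mathfrak S(f_\star)^2.$$
For any $a\in\mathbb R$, the network $(a/a_0)f_0$ therefore has $\varepsilon_{\rm test}\le(1-a)^2+4\eta^2a^2$ and $\varepsilon_{\rm rob}\le(1+4\eta)a^2$. ∎

### C.5 Proof of Theorem 2: fitted networks

Write $f$ as in (9), and let $\varepsilon=\varepsilon_{\rm test}(f)$. We have $\varepsilon>0$ by Corollary 1, and $\varepsilon\le1$ because $f$ is orthogonal to $f-f_\star$.

Fix $R\ge1$. Split the neurons into the groups $J_0=\{j:b_j\le R\}$ and $J_i=\{j:2^{i-1}R<b_j\le2^iR\}$ for $i\ge1$. Condition 1 gives $m\|B\|_{op}^2\le\kappa\rho\|B\|_F^2$. By Lemma 8,
$$\Delta:=\sum_{i\ge1}2^iR\,\|f_{J_i}\|_\gamma\le C\sqrt{\kappa\rho}\,\|f_\star\|_\gamma\sum_{i\ge1}2^iR\,e^{-(2^{i-1}R)^2/8}\le C\sqrt{\kappa\rho}\,e^{-R^2/16}\|f_\star\|_\gamma.$$

Lemma 8 also gives $\|P_2f_{J_0}\|_\gamma\le\|f_\star\|_\gamma$. Since $P_{\ge3}f=P_{\ge3}(f-f_\star)$,
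$$\|P_{\ge3}f_{J_0}\|_\gamma\le\sqrt\varepsilon\,\|f_\star\|_\gamma+\Delta/R.$$
Apply Lemma 7 to each $f_{J_i}$, with bias bound $2^iR$, and add the results:
$$\mathfrak S(P_{\ge3}f)\le C\big(R^{-1}+R\sqrt\varepsilon\big)\|f_\star\|_\gamma+C\Delta.$$

By (2) and $P_1f=0$, we have $\mathfrak S(f-f_\star)^2=2\|P_2f-f_\star\|_\gamma^2+\mathfrak S(P_{\ge3}f)^2$. Therefore
$$\varepsilon_{\rm grad}(f)\le C\big(R^{-2}+R^2\varepsilon+\kappa\rho\,e^{-R^2/8}\big).$$
Take $R^2=\varepsilon^{-1/2}+8\log(1+\kappa\rho)$. Then $R^{-2}\le\sqrt\varepsilon$, and the last term is at most $\exp(-\varepsilon^{-1/2}/8)\le8\sqrt\varepsilon$. The theorem follows. ∎

### C.6 Proof of Theorem 1: fully-trained networks

*Existence.* Take a minimizing sequence in $\mathcal P_m$. Replace each member by the projection of $f_\star$ onto the cone generated by its functions $\psi_j$. This cone is finitely generated, hence closed, and it is contained in $\mathcal P_m$. The replacement does not increase the error, because the cone contains $P_{\ge2}$ of the original member. The projection satisfies (9) once its zero coefficients are dropped.

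Pass to a subsequence along which the number of terms is constant, each $u_j$ converges, and each $b_j$ converges in $[0,\infty]$. If $b_j\to\infty$, then $\|z_j\psi_j\|_\gamma\to0$ by Lemma 8. Otherwise $z_j$ is bounded, again by Lemma 8, and converges along a further subsequence. The networks thus converge in $L^2(\gamma)$ to an element of $\mathcal P_m$, which is a minimizer.

*Test error.* Let $f$ be any minimizer, and assume $\rho\ge96$. Corollary 1 and Theorem 4, with $L=1$, give
$$c_\kappa\rho^{-4}\le\varepsilon_{\rm test}(f)\le(96/\rho)^4.$$

*Robustness.* The minimizer $f$ is fitted. Corollary 1 and Theorem 2 give
$$c_\kappa\rho^{-2}\le\varepsilon_{\rm grad}(f)\le C\big(\rho^{-2}+\rho^{-4}\log(1+\kappa\rho)\big)\le C_\kappa\rho^{-2}.$$
By (3), $\varepsilon_{\rm rob}(f)-1=\varepsilon_{\rm grad}(f)-2\varepsilon_{\rm test}(f)$. If $\rho_0$ is large enough in terms of $\kappa$, then $2\varepsilon_{\rm test}(f)\le\varepsilon_{\rm grad}(f)/2$ for all $\rho\ge\rho_0$. Hence
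$$\tfrac12\,\varepsilon_{\rm grad}(f)\le\varepsilon_{\rm rob}(f)-1\le\varepsilon_{\rm grad}(f),$$
which completes the proof. ∎
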